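\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\N}{{\cal N}}
\newcommand{\U}{{\cal U}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}
\begin{frontmatter}
\title{Critical Sets in Partial Strong Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many entries of a structured system must be tuned together to destroy its controllability. A set of indeterminate entries is termed critical if partial strong structural controllability fails when these entries take arbitrary nonzero complex values and the others are generic. The smallest size $\kappa$ of a critical set is positive exactly for structurally controllable systems, and infinite exactly for strongly structurally controllable ones. We show that with $m$ inputs every minimal critical set has at most $m$ entries. Conversely, every finite antichain of nonempty sets of size at most $m$ occurs on a marked subset of the entries of some $m$-input system. For structurally controllable systems we give a graph-theoretic formula for $\kappa$, which can be evaluated in polynomial time for fixed $m$. In general, computing $\kappa$ is NP-hard, and approximating it within any constant factor is W[1]-hard with parameter $m$. Finally, if $\kappa$ is finite and the entries are independent standard Gaussians, the probability that real relative errors of size $\varepsilon$ can destroy controllability has exact order $\varepsilon^\kappa$ as $\varepsilon\to0$.
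\end{abstract}
\end{frontmatter}

\section{Introduction}
The control of complex networks has received wide attention \cite{Liu}. A recurring difficulty is that the wiring of a network is known much better than its weights. Two classical notions deal with this. \emph{Structural controllability}, introduced by Lin \cite{Lin} and extended to several inputs in \cite{Shields}, asks for controllability at almost all values of the indeterminate entries of the system matrices. \emph{Strong structural controllability} (SSC), introduced by Mayeda and Yamada \cite{Mayeda}, asks for it at all nonzero values. Multi-input criteria for SSC can be found in \cite{Reissig,Jia}, and a linear-time test in \cite{Weber}.

Zhang and Xia \cite{PSSC} placed \emph{partial strong structural controllability} (PSSC) between these notions. Some entries are declared generic, and the others, called unspecified, may take any nonzero values. For single-input systems they proved a one-edge principle \cite[Prop.~2]{PSSC}: PSSC can be checked on the unspecified entries one at a time. This sorts the edges of the system graph into critical and stable ones. They also noted that the principle fails for several inputs. The following example shows what can happen instead.

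\begin{example}[Motivating example]\label{ex-tanks}
Consider two leaky tanks fed by two pumps,
\[
\dot x=\begin{bmatrix}a_1&0\\0&a_2\end{bmatrix}x+
\begin{bmatrix}b_{11}&b_{12}\\b_{21}&b_{22}\end{bmatrix}u,
\]
where all six parameters are nonzero. The system is uncontrollable if and only if $a_1=a_2$ and $b_{11}b_{22}=b_{12}b_{21}$. When five parameters are generic, no nonzero value of the sixth destroys controllability. Thus every edge is stable, although the system is not SSC. Tuning $a_1$ and $b_{11}$ together does destroy controllability, whereas tuning all four $b_{ij}$ does not. \hfill$\square$
\end{example}

With several inputs, therefore, it is sets of entries that are critical. This paper asks which sets these can be, how to find the smallest size $\kappa$ of such a set, and what $\kappa$ says about a numerical system. To our knowledge these questions have not been studied. Our results are as follows.

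1) With $m$ inputs, every minimal critical set has at most $m$ entries. On a marked subset of the entries this is the only restriction (Theorem~\ref{th-principle}).

2) For structurally controllable systems, $\kappa$ is given by a graph-theoretic formula (Theorem~\ref{th-formula}), and it is computable in polynomial time for fixed $m$.

3) Computing $\kappa$ is NP-hard. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm whose running time is a computable function of $m$ times a fixed polynomial approximates $\kappa$ within a constant factor (Theorem~\ref{th-hard}).

4) For finite $\kappa$ and independent standard Gaussian entries, real relative errors of size $\varepsilon$ can destroy controllability with probability $\Theta(\varepsilon^\kappa)$. The upper bound is explicit (Theorem~\ref{th-tail}).

The closest earlier results are the one-edge principles of \cite{PSSC,PTSC}, both for a single input. Our problem differs from the link and actuator removal problems of \cite{ZhangZhou}, since here no entry may vanish. It also differs from the structured controllability radius, which is shown to be NP-hard in \cite{Radius} for numerical matrices with affinely shared parameters. Our instances contain no numbers and no shared parameters.

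Section~\ref{sec-form} formulates the problem. Section~\ref{sec-prop} gives the properties of critical sets and the formula for $\kappa$. Section~\ref{sec-hard} treats hardness, and Section~\ref{sec-rob} treats robustness. The proofs are collected in the appendix.

{\bf Notations:} We write $\bar{\mathbb C}={\mathbb C}\setminus\{0\}$, $\bar{\mathbb R}={\mathbb R}\setminus\{0\}$ and $J_n=\{1,\dots,n\}$. An antichain is a family of sets none of which contains another. The minimum over an empty family and the codimension of the empty set are $\infty$.

\section{Problem formulation and preliminaries}\label{sec-form}
\subsection{Structured systems and PSSC}
Consider the system
\[
\dot x(t)=Ax(t)+Bu(t),\qquad A\in{\mathbb C}^{n\times n},\ B\in{\mathbb C}^{n\times m}.
\]
A structured system $(\bar A,\bar B)$ is given by the set $E\subseteq J_n\times J_{n+m}$ of positions of the indeterminate entries of $[A,B]$. All other entries are zero. A vector $p\in{\mathbb C}^E$ defines a realization, and we put $H_\lambda(p)=[A-\lambda I,B]$. By the Kalman and PBH tests, $p$ is uncontrollable if and only if ${\cal C}(A,B)=[B,AB,\dots,A^{n-1}B]$ has dependent rows, if and only if $H_\lambda(p)$ has dependent rows for some $\lambda\in{\mathbb C}$. Thus
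\[
\U=\{p\in\bar{\mathbb C}^E: p\text{ is uncontrollable}\}
\]
is Zariski closed in $\bar{\mathbb C}^E$.

\begin{definition}[PSSC, \cite{PSSC}]
The system is PSSC with unspecified entries $X\subseteq E$ if, for almost all $p_{E\setminus X}\in{\mathbb C}^{E\setminus X}$, the realization is controllable for every $p_X\in\bar{\mathbb C}^X$. For $X=E$ this means $\U=\emptyset$.
\end{definition}

\subsection{Notion of critical sets}
\begin{definition}[Critical set and critical number]
A set $X\subseteq E$ is critical if the system is not PSSC with unspecified entries $X$. It is minimal if no proper subset is critical. The critical number $\kappa$ is the smallest size of a critical set.
\end{definition}

Hence $\kappa>k$ means that the system is PSSC for every choice of at most $k$ unspecified entries. Structural controllability is the condition $\kappa\ge1$, and SSC is the condition $\kappa=\infty$. For a structurally controllable single-input system, the critical sets of size one are the critical edges of \cite{PSSC}.

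\subsection{Preliminaries}
The graph ${\cal G}(\bar A,\bar B)$ has the states $1,\dots,n$ and the inputs $n+1,\dots,n+m$ as vertices, and an edge $j\to i$ for each $(i,j)\in E$. For a nonempty $S\subseteq J_n$, let $\N(S)$ be the set of vertices with an edge into $S$. Self-loops count as edges. Put $\partial S=\N(S)\setminus S$ and
\[
c_0(S)=|\N(S)|-|S|+1,\qquad c_1(S)=|\partial S|.
\]

\begin{definition}[Forts]
A nonempty $S\subseteq J_n$ is a $0$-fort if no vertex has exactly one out-neighbor in $S$. It is a $1$-fort if $S\subseteq\N(S)$ and no vertex outside $S$ has exactly one out-neighbor in $S$.
\end{definition}

The indices $0$ and $1$ refer to zero and nonzero modes. The word fort is borrowed from zero forcing \cite{Brimkov}. The two classical criteria read as follows.

\begin{lemma}[\cite{Lin,Shields,Mayeda,Reissig}]\label{lem-classical}
A system is structurally controllable if and only if $c_0(S)\ge1$ and $c_1(S)\ge1$ for all nonempty $S\subseteq J_n$. It is SSC if and only if it has no $0$-fort and no $1$-fort.
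\end{lemma}

A \emph{Tanner graph} is a bipartite graph whose vertices are called variables on one side and checks on the other. A \emph{stopping set} is a nonempty set $Y$ of variables such that no check has exactly one neighbor in $Y$. The smallest size of a stopping set is the \emph{stopping distance} $\sigma$. Deciding whether $\sigma$ is at most a given integer is NP-hard \cite{Krishnan}.

A problem with parameter $k$ is in FPT if it is solvable in time $f(k)$ times a fixed polynomial in the input size, with $f$ computable. Deciding whether a graph has a $k$-clique is W[1]-complete \cite{Downey}, and it is conjectured that $\mathrm{FPT}\ne\mathrm{W[1]}$.

\section{Properties and conditions of critical sets}\label{sec-prop}
In this section, we first describe the families of critical sets, and then express $\kappa$ in terms of the system graph.

\subsection{Properties}
We start from an algebraic description. The same viewpoint is used for matrix completion in \cite{Kiraly}.

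\begin{proposition}\label{pr-alg}
A set $X$ is critical if and only if the coordinates $p_e$, $e\notin X$, are algebraically independent on some irreducible component $V$ of $\U$. If $X$ is minimal, they form a transcendence basis of ${\mathbb C}(V)$, so that $|X|=\codim V$. Moreover, $\kappa=\codim\U$.
\end{proposition}

In particular, supersets of critical sets are critical. The next theorem is the multi-input form of the one-edge principle, together with its converse.

\begin{theorem}\label{th-principle}
Let $m\ge1$.

1) Every minimal critical set of an $m$-input system has at most $m$ entries. Hence $\kappa\in\{0,1,\dots,m,\infty\}$.

2) Let ${\cal F}$ be an antichain of nonempty subsets of a finite set $K$, each of size at most $m$. There is a structurally controllable $m$-input system, with $K$ identified with a subset of $E$, whose minimal critical sets contained in $K$ are exactly the members of ${\cal F}$.
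\end{theorem}

Thus a system that is PSSC for every choice of at most $m$ unspecified entries is already SSC, however many states it has.

\subsection{A graph-theoretic formula}
\begin{theorem}\label{th-formula}
Suppose $(\bar A,\bar B)$ is structurally controllable. Then
\begin{equation}\label{eq-formula}
\kappa=\min\{c_\tau(S):\ \tau\in\{0,1\},\ S\text{ is a $\tau$-fort}\}.
\end{equation}
Moreover, for every minimal critical set $X$ there are $\tau$ and a $\tau$-fort $S$ such that $X$ lies in the rows $S$ and $|X|=c_\tau(S)$.
\end{theorem}

Formula (\ref{eq-formula}) joins the two halves of Lemma~\ref{lem-classical}. The sets come from the criterion for SSC, and the numbers from the criterion for structural controllability.

\begin{example}
In Example~\ref{ex-tanks} the only fort is the $1$-fort $\{1,2\}$, and its boundary consists of the two inputs. Hence $\kappa=2$. In the inverted pendulum of \cite[Example~1]{PSSC}, states $2$ and $4$ are each fed by state $1$ and the input, and by nothing else. They form a $0$-fort with $c_0=1$, so $\kappa=1$. \hfill$\square$
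\end{example}

\subsection{Verification of the proposed formula}
There may be exponentially many forts. It suffices, however, to enumerate small vertex cuts and to look for a fort behind each of them.

\begin{corollary}\label{co-alg}
For a structurally controllable system and $k\ge1$, whether $\kappa\le k$ can be decided in time $O((n+m)^k(|E|+m))$. In particular, $\kappa$ is computable in polynomial time for fixed $m$.
\end{corollary}

\section{Hardness for multi-input systems}\label{sec-hard}
The conditions $\kappa\ge1$ and $\kappa=\infty$ can be tested in polynomial time for any number of inputs. In this section, we show that the values in between are hard to separate.

\begin{theorem}\label{th-hard}
The following hold even for structurally controllable systems in which $\bar A$ is triangular and all its diagonal entries are indeterminate.

1) Given the system and an integer $k$, deciding whether $\kappa\le k$ is NP-complete.

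2) For each fixed integer $\gamma\ge1$, distinguishing $\kappa<m/\gamma$ from $\kappa=m$ is W[1]-hard with parameter $m$.
\end{theorem}

Unless $\mathrm{FPT}=\mathrm{W[1]}$, the exponent in Corollary~\ref{co-alg} therefore cannot be replaced by a constant at the price of a factor $f(m)$, even if a constant-factor approximation is accepted. The proof rests on two propositions.

\begin{proposition}\label{pr-embed}
Let a Tanner graph with at least one variable have stopping distance $\sigma$ and variable degrees at most $r$. Given $m\ge1$ and $w\ge2$, one can construct an $m$-input system as in Theorem~\ref{th-hard} with
\[
\min\{m,w\sigma\}\le\kappa\le\min\{m,(w+r)\sigma\},
\]
in time polynomial in $m$, $w$ and the size of the graph.
\end{proposition}

This is enough for NP-hardness. For part 2), $m$ must be bounded by a function of the parameter, and so we need the degree $r$ to be bounded as well.

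\begin{proposition}\label{pr-gap}
Let $G$ be a simple graph with $\nu$ vertices, let $k\ge2$, and put $t=10800k^2$. In time $f(k)\nu^{O(1)}$, with $f$ computable, one can construct a Tanner graph with all variable degrees equal to $t$ such that $\sigma\le2t$ if $G$ has a $k$-clique, and $\sigma>3t$ otherwise.
\end{proposition}

\begin{remark}
Polynomial-time inapproximability of the stopping distance is studied in \cite{McGregor}, and parameterized hardness of the minimum distance of codes in \cite{EvenSet}. Encoding a clique by linear combinations of its vertices is in the spirit of \cite{BLin}. The fact that generic projections separate large point sets is used in discrete tomography \cite{Matousek}. Lemma~\ref{lem-points} in the appendix is a statement of that kind, and it is what keeps the degree bounded.
\end{remark}

\section{Implications for the robustness of controllability}\label{sec-rob}
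Although $\kappa$ is defined over ${\mathbb C}$ by tuning a few entries freely, it also governs small real errors in all entries. For $p\in\bar{\mathbb R}^E$, let
\[
Q_\varepsilon(p)=\{z\in\bar{\mathbb R}^E:\ {\rm e}^{-\varepsilon}\le z_e/p_e\le{\rm e}^{\varepsilon}\ \ \forall e\in E\}.
\]
For random $p$, let $P_\varepsilon$ be the probability that $Q_\varepsilon(p)$ contains an uncontrollable realization. If $\kappa=\infty$, then $P_\varepsilon=0$.

\begin{theorem}\label{th-tail}
Suppose $\kappa<\infty$.

1) Let the variables $\log|p_e|$ be independent, with unimodal densities bounded by $L$, and let the vector of signs be independent of them. Then, for all $\varepsilon>0$,
\[
P_\varepsilon\le{\rm e}^{3x/2}\,\frac{x^\kappa}{\kappa!},\qquad x=4n^2|E|L\varepsilon .
\]

2) If $p$ has a continuous positive density on $\bar{\mathbb R}^E$, then $P_\varepsilon\ge c\,\varepsilon^\kappa$ for $0<\varepsilon\le1$, where $c>0$ depends on the system and the density.
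\end{theorem}

Independent standard Gaussian entries satisfy both hypotheses, with $L=\sqrt{2/(\pi{\rm e})}<1/2$. Theorem~\ref{th-formula} shows how to obtain a prescribed exponent.

\begin{corollary}\label{co-design}
1) If $1\le\kappa<\infty$, adding an input that acts on every state increases $\kappa$ by at least one.

2) Suppose every state has a self-loop, and the graph on the states remains strongly connected whenever fewer than $m$ states are deleted. If the $m$ inputs act on $m$ distinct states, one each, then $\kappa\in\{m,\infty\}$.
\end{corollary}

For example, let $\bar A$ be full and let the inputs be as in part 2). Any two unactuated states form a $1$-fort, so SSC needs at least $n-1$ inputs. Three inputs already give $P_\varepsilon=O(\varepsilon^3)$ for Gaussian entries.

\section{Conclusions}
The critical number grades the systems between structural controllability and SSC. With $m$ inputs, its possible intermediate values are $1,\dots,m$. It has a graph-theoretic formula, is computable in polynomial time for fixed $m$, and is W[1]-hard to approximate within a constant factor with parameter $m$. For Gaussian entries it is the exponent of the probability of losing controllability under small relative errors. We have not determined the best dependence on $m$ of the exponent in Corollary~\ref{co-alg}. It would also be useful to select a smallest set of actuated states that achieves a prescribed $\kappa$.

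\section*{Appendix: Proofs of the technical results}
{\bf Proof of Proposition~\ref{pr-alg}:}
The vectors $p_{E\setminus X}$ with a zero coordinate form a null set. Hence $X$ is critical if and only if the projection of $\U$ to ${\mathbb C}^{E\setminus X}$ is not null. By Chevalley's theorem this projection is constructible, so it is non-null exactly when it is Zariski dense. This happens exactly when some component $V$ has a dense projection, which is the stated independence.

An independent set of coordinates extends to a transcendence basis of ${\mathbb C}(V)$ consisting of coordinates. The complement of this basis is a critical subset of $X$ of size $\codim V$. This proves the claim on minimal sets. Since every component has such a basis, $\kappa=\codim\U$. \hfill$\square$

\medskip
To prove Theorems~\ref{th-principle} and \ref{th-formula}, we need two lemmas. For a nonempty $S\subseteq J_n$, let $\U^0_S$ be the set of $p\in\bar{\mathbb C}^E$ for which the rows $S$ of $H_0(p)$ are dependent. Let $\U_S^1$ be the set for which the rows $S$ of $H_\lambda(p)$ are dependent for some $\lambda\in{\mathbb C}$. Both are subsets of $\U$.

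\begin{lemma}\label{lem-dim}
The sets $\U_S^\tau$ are Zariski closed in $\bar{\mathbb C}^E$. Every irreducible component of $\U_S^1$ has codimension at most $c_1(S)$. If $|\N(S)|\ge|S|$, every irreducible component of $\U_S^0$ has codimension at most $c_0(S)$.
\end{lemma}

{\bf Proof:} We use two standard facts. First, for $l\ge s$, the $s\times l$ matrices of rank less than $s$ form an irreducible variety $D_{s,l}$ of codimension $l-s+1$ \cite[Prop.~12.2]{Harris}. Second, under a linear map, each component of the preimage of an irreducible variety of codimension $c$ has codimension at most $c$. This follows from the affine dimension theorem \cite[Prop.~I.7.1]{Hartshorne}, applied to the variety and the image of the map.

Put $s=|S|$. The rows $S$ of $H_0(p)$ vanish outside the columns $\N(S)$. So $\U_S^0$ is the part in $\bar{\mathbb C}^E$ of a linear preimage of $D_{s,|\N(S)|}$. This proves the claims for $\tau=0$; if $|\N(S)|<s$, the set is all of $\bar{\mathbb C}^E$.

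Put $k=|\partial S|$. The uncontrollable pairs with $s$ states and $k$ inputs form a closed set, which is the image of $D_{s,s+k}\times{\mathbb C}$ under $(M,\lambda)\mapsto M+\lambda[I,0]$. The fibers are finite, because $\lambda$ is an eigenvalue of the state matrix. This gives the classical fact that the set is irreducible of codimension $k$. The rows $S$ of $H_\lambda(p)$ vanish outside the columns $S\cup\partial S$, so $\U_S^1$ is the part in $\bar{\mathbb C}^E$ of a linear preimage of this set. \hfill$\square$

\medskip
Let $Z_S^\tau$ be the set of triples $(p,q,\lambda)$ with $p\in\bar{\mathbb C}^E$ and $q^\intercal H_\lambda(p)=0$, where $q\in{\mathbb C}^n$ has support $S$ and $q_{\min S}=1$. Here $\lambda=0$ if $\tau=0$, and $\lambda\ne0$ if $\tau=1$. Write $\pi(p,q,\lambda)=p$. By the PBH test, $\U$ is the union of the sets $\pi(Z_S^\tau)$.

\begin{lemma}\label{lem-inc}
$Z_S^\tau$ is nonempty if and only if $S$ is a $\tau$-fort. In that case it is isomorphic over ${\mathbb Q}$ to a Zariski open subset of an affine space of dimension $|E|-c_\tau(S)$.
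\end{lemma}

{\bf Proof:} With $q_j=0$ for $j\notin S$, column $j$ gives the equation
\begin{equation}\label{eq-col}
\sum\nolimits_{i\in S,\ (i,j)\in E}q_ip_{ij}=\lambda q_j .
\end{equation}
Different columns involve different entries of $p$. A sum of $l$ freely chosen nonzero terms can be zero if and only if $l\ne1$. It can equal a given nonzero number if and only if $l\ge1$. This proves the first claim.

For a $\tau$-fort, the nontrivial equations are those with $j\in\N(S)$. Solve each of them for one entry. The free coordinates are then $|E|-|\N(S)|$ entries of $p$, $|S|-1$ entries of $q$, and $\lambda$ if $\tau=1$. The remaining requirements say that certain quantities are nonzero. The dimension is $|E|-|\N(S)|+|S|-1+\tau$. This equals $|E|-c_\tau(S)$, since $S\subseteq\N(S)$ for a $1$-fort. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{th-principle}:}
1) We have $\U=\U^1_{J_n}$ and $c_1(J_n)\le m$. By Lemma~\ref{lem-dim}, every component of $\U$ has codimension at most $m$. Now apply Proposition~\ref{pr-alg}.

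2) Take states $s_e,t_e$ for $e\in K$ and $z_F$ for $F\in{\cal F}$. Give each state $v$ a self-loop, with weight $d(v)$. Join every input to every $s_e$, and let $b_e$ be the corresponding row of $B$. Add the edge $s_e\to t_e$, with weight $p_e$, and identify it with $e$. For $e\in F$, add the edges $s_e\to z_F$ and $t_e\to z_F$, with weights $g_{Fe}$ and $h_{Fe}$. The system is structurally controllable by Lemma~\ref{lem-classical}.

For almost all values of the entries outside $K$, these entries are nonzero, the $d(v)$ are distinct, and any set of at most $m$ rows $b_e$ is independent. Fix such values, and let all $p_e$ be nonzero. Since $A$ is triangular, each $d(v)$ is a simple eigenvalue. Its left eigenvector $q$ is supported on $v$ and the ancestors of $v$, and we normalize it by $q_v=1$. For $v=s_e$ and $v=t_e$, the row $q^\intercal B$ is a nonzero multiple of $b_e$. For $v=z_F$ and $\lambda=d(z_F)$,
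\[
q^\intercal B=\sum_{e\in F}\Big(g_{Fe}+\frac{h_{Fe}\,p_e}{\lambda-d(t_e)}\Big)\frac{b_e}{\lambda-d(s_e)}.
\]
As $|F|\le m$, this vanishes if and only if every coefficient does. So the realization is uncontrollable if and only if, for some $F\in{\cal F}$,
\[
p_e=g_{Fe}\big(d(t_e)-d(z_F)\big)/h_{Fe}\quad\text{for all }e\in F.
\]
The right-hand sides are nonzero and involve no entry of $K$. Hence a set $X\subseteq K$ is critical if and only if it contains a member of ${\cal F}$. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{th-formula}:}
If $S$ contains a $\tau$-fort, then $\U_S^\tau\neq\emptyset$ by Lemma~\ref{lem-inc}. Lemmas~\ref{lem-classical} and \ref{lem-dim} and Proposition~\ref{pr-alg} then give
\begin{equation}\label{eq-upper}
\kappa\le c_\tau(S)\quad\text{whenever $S$ contains a $\tau$-fort.}
\end{equation}
It remains to prove the second statement, which gives the reverse inequality in (\ref{eq-formula}).

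Let $X$ be a minimal critical set, and let $V$ be as in Proposition~\ref{pr-alg}. The nonempty sets $\pi(Z_S^\tau)$ are irreducible and cover $\U$, so $V$ is the closure of one of them. Choose such a pair $(S,\tau)$ with $|S|$ smallest. If $|S'|<|S|$, the closure of $\pi(Z_{S'}^{\tau'})$ does not contain $V$, since otherwise it would equal the component $V$. Hence a general $p\in V$ lies in $\pi(Z_S^\tau)$, and no $H_\lambda(p)$ has a nonzero left null vector with fewer than $|S|$ nonzero entries.

The fiber of $Z_S^\tau$ over such a $p$ is finite. Indeed, $\lambda$ is an eigenvalue of $A$, and two different normalized vectors $q$ for the same $\lambda$ would have a difference with smaller support. Thus $\dim V=\dim Z_S^\tau$, and $|X|=c_\tau(S)$.

Finally, an entry outside the rows $S$ does not occur in (\ref{eq-col}). On $V$ it is therefore transcendental over all the other coordinates. Every entry of $X$ is algebraic over the coordinates outside $X$, so $X$ lies in the rows $S$. \hfill$\square$

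\medskip
{\bf Proof of Corollary~\ref{co-alg}:}
Whether a set $S$ contains a $\tau$-fort is decided by the elimination used in SSC tests \cite{Weber}. For $\tau=0$, repeatedly delete a state that is the only out-neighbor in $S$ of some vertex. For $\tau=1$, repeatedly delete a state that has no out-neighbor in $S$, or that is the only out-neighbor in $S$ of some vertex outside $S$. No state of a $\tau$-fort contained in $S$ is ever deleted, and the final set is empty or a $\tau$-fort. With one counter per vertex this takes $O(|E|+m)$ time.

For $\tau=1$, run over all vertex sets $W$ with $|W|\le k$. Let $S_W$ consist of the states outside $W$ that are not reachable from an input in ${\cal G}(\bar A,\bar B)-W$. Then $\partial S_W\subseteq W$. If $S_W$ contains a $1$-fort, then $\kappa\le k$ by (\ref{eq-upper}). Conversely, a $1$-fort $S$ with $c_1(S)\le k$ is contained in $S_{\partial S}$.

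For $\tau=0$, compute an injection $\phi:J_n\to J_{n+m}$ with $(i,\phi(i))\in E$ for all $i$. It exists by Lemma~\ref{lem-classical} and Hall's theorem. Form the graph on $J_{n+m}$ with an edge $j\to\phi(i)$ for each $(i,j)\in E$, and treat the vertices outside $\phi(J_n)$ as inputs. In this graph the boundary of $\phi(S)$ is $\N(S)\setminus\phi(S)$, which has $c_0(S)-1$ vertices. Repeat the search there with $|W|\le k-1$, testing $\phi^{-1}(S_W)$ for $0$-forts of the original system.

By (\ref{eq-formula}) and (\ref{eq-upper}), $\kappa\le k$ if and only if one of the searches succeeds. By Theorem~\ref{th-principle}, only $k\le m$ needs to be tried. \hfill$\square$

\medskip
{\bf Proof of Proposition~\ref{pr-embed}:}
For each variable $y$, take two states $y,y'$, and $w$ further states, each with edges to $y$ and $y'$. For each check, take one state with an edge to $y$ for every adjacent variable $y$. Call all states other than the $y$ and $y'$ \emph{relays}. Join every input to every relay, and give every state a self-loop. The system is structurally controllable, and $\bar A$ is triangular when the relays are listed first.

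Because of the self-loops, every $0$-fort is a $1$-fort and has $c_0=c_1+1$. So only $1$-forts matter in (\ref{eq-formula}). A $1$-fort containing a relay has $c_1\ge m$, and the set of all states is a $1$-fort with $c_1=m$. The $1$-forts without relays are exactly the sets $\{y,y':y\in Y\}$ with $Y$ a stopping set. For such a set, $c_1$ is $w|Y|$ plus the number of checks adjacent to $Y$, and the latter is at most $r|Y|$. \hfill$\square$

\medskip
To prove Proposition~\ref{pr-gap}, we need an auxiliary result. Let $Y$ be a finite set of pairs of complex polynomials in one variable, so that each $f\in Y$ has values $f(\alpha)\in{\mathbb C}^2$. Call $\alpha$ \emph{bad} for $Y$ if at least half of the members of $Y$ share their value at $\alpha$ with another member.

\begin{lemma}\label{lem-points}
Given $k\ge2$ and $t=10800k^2$, one can compute distinct positive integers $\alpha_1,\dots,\alpha_t$ with the following property. For every set $Y$ of pairs of polynomials of degree less than $k$ with $2\le|Y|\le3t$, there are at most $2520k^2$ indices $a$ such that $\alpha_a$ is bad for $Y$.
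\end{lemma}

{\bf Proof:} We first show that the property holds when $\alpha_1,\dots,\alpha_t\in{\mathbb C}$ are algebraically independent over ${\mathbb Q}$. Say that $Y'\subseteq Y$ \emph{detects} $\alpha_a$ if two distinct members of $Y'$ agree at $\alpha_a$. A detected point is a root of a nonzero polynomial over the field generated by the $2k|Y'|$ coefficients occurring in $Y'$. Comparing transcendence degrees, $Y'$ detects at most $2k|Y'|$ of the points.

Now form $Y'$ by keeping each member of $Y$ independently with probability $|Y|^{-1/2}$. Let $\alpha_a$ be bad. A class of $l\ge2$ members with a common value contains $\lfloor l/2\rfloor\ge l/3$ disjoint two-element subsets. So $Y$ has at least $|Y|/6$ disjoint two-element subsets whose members agree at $\alpha_a$. Each is kept with probability $1/|Y|$, independently. Thus $\alpha_a$ is detected with probability at least $1-{\rm e}^{-1/6}>1/7$. Taking expectations, the number of bad indices is at most
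\[
7\cdot2k\sqrt{|Y|}\le14k\sqrt{3t}=2520k^2 .
\]

For given $k$, the property is a first-order statement about $(\alpha_1,\dots,\alpha_t)$ in the field ${\mathbb C}$. By effective quantifier elimination, the tuples violating it form a constructible set defined over ${\mathbb Q}$, whose description is computable from $k$. This set omits the algebraically independent tuples, so it lies in a hypersurface. Hence some tuple of distinct positive integers has the property, and enumeration finds one. \hfill$\square$

\medskip
{\bf Proof of Proposition~\ref{pr-gap}:}
Put $\beta=\lceil\nu^{1/k}\rceil$. Identify the vertices of $G$ with distinct polynomials of degree less than $k$ with coefficients in $\{0,\dots,\beta-1\}$. Take the $\alpha_a$ from Lemma~\ref{lem-points}, and let $\alpha_*$ be the largest. Let ${\cal P}$ be the set of polynomials of degree less than $k$ with integer coefficients in $[0,k\beta\alpha_*^k]$. Since $\beta^k\le2^k\nu$, the size of ${\cal P}$ is at most $\nu$ times a computable function of $k$. For $g\in{\cal P}$, write $[g]_i$ for its coefficient of degree $i$.

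{\bf Construction:} There are $t$ left types $a\in J_t$ and $t$ right types $b\in J_t$. Label $\binom k2$ of the left types by the pairs $(i,j)$ with $0\le i<j<k$, and call the other left types plain. The checks are triples $(a,b,\text{value})$, and we keep only those that receive a neighbor below.

\begin{itemize}
\item A plain type $a$ has one variable for each $f\in{\cal P}$. It is adjacent to $(a,b,f(\alpha_b))$ for every $b$.
\item A labelled type $a$ has one variable for each ordered pair $(v,v')$ of adjacent vertices of $G$. It is adjacent to $(a,b,(v(\alpha_b),v'(\alpha_b)))$ for every $b$.
\item A right type $b$ has one variable for each $g\in{\cal P}$. It is adjacent to $(a,b,g(\alpha_a))$ for every plain $a$, and to $(a,b,([g]_i,[g]_j))$ for every labelled $a$, where $(i,j)$ is the label.
\end{itemize}
Each variable has exactly one check for each type on the opposite side. So its degree is $t$, and the size of the construction is as claimed.

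{\bf A clique gives a small stopping set:} Let $v_0,\dots,v_{k-1}$ be a clique, and put $M(y,z)=\sum_iy^iv_i(z)$. Choose $M(\alpha_a,\cdot)$ in each plain type $a$, $(v_i,v_j)$ in the type labelled $(i,j)$, and $M(\cdot,\alpha_b)$ in each right type $b$. The chosen polynomials belong to ${\cal P}$. For every $(a,b)$, the two chosen variables meet the same check, whose value is $M(\alpha_a,\alpha_b)$ or $(v_i(\alpha_b),v_j(\alpha_b))$. Hence these $2t$ variables form a stopping set.

{\bf A small stopping set gives a clique:} Let $Y$ be a stopping set with $|Y|\le3t$. Call a type \emph{heavy} if $Y$ contains at least two of its variables. We claim that no type is heavy.

Suppose a type is heavy, and let $Y_0$ be the set of its variables in $Y$. Regard $Y_0$ as a set of pairs of polynomials, adding a zero second component where needed. Consider an opposite type $c$ that is not labelled and for which $\alpha_c$ is not bad for $Y_0$. Since $2520k^2+\binom k2<t/4$, there are more than $3t/4$ such types. More than half of the members of $Y_0$, hence at least two, have an unshared value at $\alpha_c$. This gives two distinct checks between the two types, each with exactly one neighbor in $Y_0$. Each of them must have a neighbor of type $c$ in $Y$. These neighbors are distinct, because a variable has only one check for each opposite type. So $c$ is heavy.

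Thus more than $3t/4$ opposite types are heavy. Applying the same argument to one of them, more than $3t/4$ types on the original side are heavy too. Then $|Y|>3t$, a contradiction. This proves the claim.

Consequently, for any variable of $Y$ and any opposite type, $Y$ contains a variable of that type sharing a check with it. It follows that $Y$ has exactly one variable of each type, and that the values agree for every $(a,b)$. Let $g_b$ be the variable of right type $b$, and let $(v,v')$ be the variable of the type labelled $(i,j)$. Then
\[
v(\alpha_b)=[g_b]_i,\qquad v'(\alpha_b)=[g_b]_j\qquad(b\in J_t).
\]
A polynomial of degree less than $k$ is determined by these $t\ge k$ values. So the vertex attached to an index $i$ is the same in all labels containing $i$. The resulting $k$ vertices are pairwise adjacent. \hfill$\square$

\medskip
{\bf Proof of Theorem~\ref{th-hard}:}
1) By (\ref{eq-formula}), a fort certifies $\kappa\le k$, so the problem is in NP. Take a Tanner graph with $l$ variables of degree at most $r$, and an integer $1\le s\le l$. Apply Proposition~\ref{pr-embed} with $w=rl+2$, $k=(w+r)s$ and $m=k+1$. If $\sigma\le s$, then $\kappa\le k$. If $\sigma>s$, then $w\sigma\ge ws+w>k$, so $\kappa>k$. NP-hardness follows from \cite{Krishnan}.

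2) We amplify the gap with the usual product of Tanner graphs. Its variables are the pairs $(y_1,y_2)$, and each slice with one coordinate fixed carries its own copy of the checks of the other factor. Variable degrees add. A product of stopping sets is a stopping set. Conversely, every nonempty slice of a stopping set is a stopping set of the corresponding factor. So a stopping set has a slice with at least $\sigma_1$ members, each of which lies in a transverse slice with at least $\sigma_2$ members. Hence stopping distances multiply.

Fix $\ell$ with $(3/2)^\ell\ge2\gamma$. Given $(G,k)$, take the $\ell$th power of the Tanner graph of Proposition~\ref{pr-gap}. Its variable degree is $r=\ell t$. Apply Proposition~\ref{pr-embed} with
\[
w=r,\qquad m=2\gamma r(2t)^\ell+1 .
\]
If $G$ has a $k$-clique, then $\kappa\le2r(2t)^\ell<m/\gamma$. Otherwise $w\sigma>r(3t)^\ell\ge m-1$, so $\kappa=m$. For fixed $\gamma$, the number $m$ depends only on $k$, and the running time is a computable function of $k$ times a fixed polynomial in $\nu$. This is a parameterized reduction from the clique problem. \hfill$\square$

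\medskip
{\bf Proof of Theorem~\ref{th-tail}:}
1) The argument counts critical points of a perturbed sum of squares. It adapts to boxes and product measures the approach used for tubes around real varieties in \cite{Lotz,Basu}.

Condition on the signs. After changing signs of coordinates, we may work in the positive orthant. Let $F$ be the sum of the squares of the $n\times n$ minors of ${\cal C}(A,B)$. Its degree is at most $D=2n^2$, and its zeros in the orthant are the points of $\U$ there. For $\eta\in{\mathbb R}^E$, put $F_\eta(z)=F(z)-\eta^\intercal z$.

Fix $X\subseteq E$ and $z_{E\setminus X}$. By Sard's theorem, for almost all $\eta$ the real solutions $z_X$ of
\begin{equation}\label{eq-crit}
\partial F_\eta/\partial z_e=0\qquad(e\in X)
\end{equation}
are nondegenerate. By B\'ezout's theorem there are then at most $D^{|X|}$ of them. By Fubini's theorem, we may choose a sequence $\eta\to0$ along which this bound holds for every $X$ and almost every $z_{E\setminus X}$.

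Let $K_0$ be a compact box in the orthant, and let $K$ be the union of the boxes $Q_\varepsilon(p)$, $p\in K_0$. Put $\theta=2\max_{z\in K}|\eta^\intercal z|$, which tends to $0$ with $\eta$. Suppose $p\in K_0$ and $Q_\varepsilon(p)$ meets $\U$. Let $z$ minimize $F_\eta$ on $Q_\varepsilon(p)$. Then $F(z)\le\theta$. Let $X$ be the set of $e$ with $\partial F_\eta/\partial z_e=0$ at $z$. For $e\notin X$, let $s_e=\pm1$ be the sign of this derivative. Minimality forces $z_e$ to the corresponding end of its interval. Hence
\begin{equation}\label{eq-kkt}
\begin{aligned}
&\log p_e=\log z_e+\varepsilon s_e&&(e\notin X),\\
&|\log p_e-\log z_e|\le\varepsilon&&(e\in X).
\end{aligned}
\end{equation}

For $y\in{\mathbb R}^{E\setminus X}$, let $R_{X,s}(y)$ count the points $z\in K$ with $\log z_{E\setminus X}=y$ that satisfy $F(z)\le\theta$ and (\ref{eq-crit}), and whose other derivatives have the signs $s$. Each $z$ determines its signs, so
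\[
R_X(y):=\sum\nolimits_sR_{X,s}(y)\le D^{|X|}
\]
almost everywhere. Let $\varphi_e$ be the density of $\log p_e$, and put $\psi_e(u)=\max\{\varphi_e(u-\varepsilon),\varphi_e(u+\varepsilon)\}$. Unimodality gives $\int\psi_e\le1+2L\varepsilon$.

Given $\log p_{E\setminus X}=y+\varepsilon s$, each point counted by $R_{X,s}(y)$ satisfies the second line of (\ref{eq-kkt}) with probability at most $(2L\varepsilon)^{|X|}$. Integrating over $y$ and summing over $s$ and $X$, the probability that $p\in K_0$ and $Q_\varepsilon(p)$ meets $\U$ is at most
\[
\sum_{X\subseteq E}(2L\varepsilon)^{|X|}\int R_X(y)\prod_{e\notin X}\psi_e(y_e)\,dy .
\]

Let $|X|<\kappa$. Then the projection of $\U$ to ${\mathbb C}^{E\setminus X}$ lies in a hypersurface, whose real points form a null set. So for almost every $y$, the compact slice of $K$ over $y$ misses $\U$, and $F$ is bounded away from zero on it. Thus $R_X(y)=0$ for small $\eta$. By dominated convergence, the term of $X$ tends to $0$. Letting $\eta\to0$, and then letting $K_0$ exhaust the orthant, we obtain
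\[
P_\varepsilon\le(1+2L\varepsilon)^{|E|}\sum_{k\ge\kappa}\binom{|E|}{k}(2DL\varepsilon)^k .
\]
The first factor is at most ${\rm e}^{x/2}$. The sum is at most $\sum_{k\ge\kappa}x^k/k!\le{\rm e}^xx^\kappa/\kappa!$. This proves 1).

2) Let $V$ be a component of $\U$ of codimension $\kappa$. It is the closure of some $\pi(Z_S^\tau)$. By Lemma~\ref{lem-inc}, the real points of $Z_S^\tau$ are Zariski dense in it. Their image is a semialgebraic subset of $\U\cap\bar{\mathbb R}^E$ that is Zariski dense in $V$. A semialgebraic set has the same dimension as its Zariski closure \cite[Sec.~2.8]{BCR}, so this image has dimension $|E|-\kappa$. By cell decomposition, it contains the graph of a continuous map $p_X=h(p_{E\setminus X})$, where $|X|=\kappa$ and $p_{E\setminus X}$ ranges over a compact box of full dimension.

If $p_{E\setminus X}$ lies in this box and each $p_e$, $e\in X$, is within a factor ${\rm e}^{\pm\varepsilon}$ of $h_e(p_{E\setminus X})$, then $Q_\varepsilon(p)$ meets $\U$. These $p$ form a set of volume at least a constant times $\varepsilon^\kappa$. For $\varepsilon\le1$ they lie in a fixed compact subset of $\bar{\mathbb R}^E$, on which the density has a positive minimum. \hfill$\square$

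\medskip
{\bf Proof of Corollary~\ref{co-design}:}
1) Every $\tau$-fort of the new system is a $\tau$-fort of the old one, and its value $c_\tau$ has increased by one. Apply (\ref{eq-formula}).

2) The system is structurally controllable. Because of the self-loops, only $1$-forts matter in (\ref{eq-formula}). A $1$-fort $S$ contains no actuated state, since otherwise an input has exactly one out-neighbor in $S$. Hence $\partial S$ consists of states. If $|\partial S|<m$, some actuated state lies outside $S\cup\partial S$. By hypothesis it has a path to $S$ that avoids $\partial S$, which is impossible. So $\kappa\ge m$, and Theorem~\ref{th-principle} completes the proof. \hfill$\square$

\end{document}
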